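# Can the Outcome Be Its Own Instrument? Identification under Nonclassical Measurement Error with Bounded Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a bounded variable such as crop suitability is measured with nonclassical error, covariance restrictions give only wide bounds on its effect. We show that the outcome itself can supply the missing instruments. We study a linear regression with bounded latent regressors, an independent outcome shock, and one proxy per regressor with an affine conditional mean. Measurement errors may be heteroskedastic, mean-reverting and arbitrarily correlated with each other. At a complex root $s$ of the outcome's moment generating function, $e^{sY}$ is a valid instrument whenever it is relevant. The identified set is finite if and only if an observable rank condition holds. The slope is then point identified within the generic class of signals whose moment generating function has simple zeros. With one regressor and one simple zero, the sharp set is exactly $\{\beta,2\beta,\dots,K\beta\}$, where $K-1$ counts the independent copies of the signal contained in the shock. With light tails and simple roots, an instrumental variables estimator is root-$n$ consistent and asymptotically normal.

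## 1 Introduction

Economists often see a variable only through the predictions of a model. A leading case is agricultural productivity, usually taken from the FAO-GAEZ project. Araujo and Possebom (2025) document that successive versions of these predictions disagree, and they stress that errors in a bounded productivity measure cannot be classical. They derive the bounds implied by the first two moments of the outcome and two proxies. The bounds are wide, and the upper one equals the standard deviation of the outcome whatever the proxies are. This leaves open the question that matters for applications. If errors depend on the truth and on each other, and there is no outside instrument, can the data reveal the size of the effect?

We show that they can under two restrictions, and that boundedness is what makes it possible. The outcome shock must be independent of the true regressors. The mean of the proxies, given the regressors and the shock, must be an invertible affine function of the regressors. Nothing else is assumed about the measurement errors beyond finite variances. Every regressor may be mismeasured, and one version of the data is enough. Slopes are measured per unit of expected proxy. With one regressor, the slope also determines the effect of one standard deviation of the true variable.

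The argument starts from an instrument whose exclusion restriction follows from its first stage. Let $s$ be a complex number with $\mathbb E[e^{sY}]=0$, and suppose that $e^{sY}$ is square integrable. If $e^{sY}$ is correlated with the proxies, then it is a valid instrument (Lemma 2). Bounded signals produce infinitely many such roots when the outcome has light tails. With heavier tails, the same information can be recovered by analytic continuation.

Our main result characterizes identification with any number of bounded regressors (Proposition 1). The identified set is finite if and only if the regression curve of the proxies on the outcome does not lie in a hyperplane. Under this rank condition, the slope is point identified among signals whose moment generating function has simple zeros, which is a generic property.

With one regressor and at least one simple zero, we compute the sharp set exactly (Proposition 2). It is $\{\beta,2\beta,\dots,K\beta\}$, where $K-1$ is the number of independent copies of the signal that can be split off the shock. In particular, it is a point if the shock is normal, or if the signal explains more than half of the outcome's variance.

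Each of the two restrictions can be weakened, again for bounded regressors with simple zeros. With one regressor, independence can be replaced by a model in which the conditional cumulants of the outcome are affine in the regressor (Proposition 3). Both equations may then be heteroskedastic. Alternatively, the measurement errors may be correlated with the outcome shock (Proposition 4). This requires an additively separable conditional mean, a latent rank condition, and a shock whose moment generating function is entire and zero-free.

We also give two estimators. The first is an instrumental variables estimator, which is root-$n$ asymptotically normal under exponential moments, simple roots and a first-stage condition (Proposition 5). The second needs only finite variances, besides the rank and simple-zero conditions and known bounds on the regressors and slopes. It converges at the rate $n^{-1/2+\gamma}$ for every $\gamma>0$ (Proposition 6).

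These gains have a price. Our two restrictions are stronger than zero covariances, and Remarks 1 and 3 show that they cannot simply be dropped. Precision can also be poor when the signal explains little of the outcome. The paper is theoretical and reports no empirical estimates.

**Related Literature.** Our work contributes to three literatures. The first studies multiple proxies through moment restrictions (Black, Berger and Scott, 2000; Lubotsky and Wittenberg, 2006; Araujo and Possebom, 2025; Ogut and Yin, 2026). We need no second proxy and no restriction on the correlation between errors.

The second studies identification without side information. Reiersøl (1950) solved the linear model with one regressor. Ben-Moshe (2021) solved it with several regressors and errors that are mutually independent or jointly normal. Schennach and Hu (2013) treat nonlinear regressions. All three require measurement errors to be independent of the true regressors. Lewbel (1997) and Erickson and Whited (2002) use powers of the data, including the outcome, and restrict higher moments of the errors. Ebbes et al. (2005) and Lewbel, Schennach and Zhang (2024) handle endogeneity through a discrete latent instrument or through mutually independent components. To our knowledge, Propositions 1 and 2 are the first characterizations in Reiersøl's style that restrict only the conditional mean of the measurement error.

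The third literature is closest in technique. Hu, Schennach and Shiu (2022) identify a monotone regression on one nonclassically measured regressor, using an independent shock and a completeness condition. We impose linearity but not completeness, so a binary proxy for a continuous regressor is allowed. Gassiat, Le Corff and Lehéricy (2022) use complex zeros to identify a light-tailed signal under unknown noise, within a class defined by the absence of common zeros. Their theorem is the closest precedent for the scalar case of Proposition 1(b). It does not provide the instrument, the rank condition, or the identified set when competing structures may lie outside that class.

We borrow several tools. The ratio of transforms in Appendix A is familiar from Schennach (2004). Its connection to convolution powers goes back at least to Lindley (1947), and admissible powers are studied by Jørgensen (1987). The counting argument in Appendix B is modeled on Nevanlinna's five-value theorem. The extrapolation step in Appendix D follows Meister (2007) and Gassiat, Le Corff and Lehéricy (2022).

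**Paper Organization.** Section 2 gives the context and the intuition. Section 3 states the identification results, and Section 4 covers estimation. Section 5 offers practical guidance, and Section 6 concludes. The appendices contain the proofs.

## 2 Measurement Error in Bounded Proxies and the Outcome as an Instrument

### 2.1 Empirical Context

Three features of the FAO-GAEZ setting shape our model. First, productivity is bounded, and some land is entirely unsuitable for a given crop. An error at the lower bound can only be positive, so we allow errors to be mean-reverting and heteroskedastic.

Second, all versions rely on similar climate and soil inputs. Their errors are likely to be correlated, so one version cannot serve as an instrument for another.

Third, the controls often come from the same source. Nunn and Qian (2011) control for the suitability of several other crops when estimating the effect of potatoes. When several regressors are mismeasured, second moments need not bound the coefficients at all (Klepper and Leamer, 1984).

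### 2.2 Why Can the Outcome Be an Instrument?

Suppose that $X=\pm1$ with equal probability and $Y=\beta X+\epsilon$, where $\beta\neq0$ and $\epsilon$ is independent of $X$. For $\omega=\pi/(2\beta)$, we have
$$e^{i\omega Y}=iXe^{i\omega\epsilon}.$$
This variable has mean zero given $\epsilon$, so it is uncorrelated with the shock. It depends only on $(X,\epsilon)$, so it is uncorrelated with any measurement error whose conditional mean is zero. Yet its covariance with $X$ is $i\,\mathbb E[e^{i\omega\epsilon}]$, which is typically nonzero.

The researcher can locate $\omega$ without knowing $\beta$, because the characteristic function of $Y$ vanishes there. For a general bounded regressor, the required frequency may be complex.

## 3 Econometric Framework and Identification

We observe an outcome $Y\in\mathbb R$ and a proxy vector $Z\in\mathbb R^p$ satisfying
$$Y=\beta^\top X+\epsilon,\qquad Z=X+U.\tag{1}$$
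All variables have finite second moments, and $\epsilon$ includes the intercept. We call $S=\beta^\top X$ the *signal*. For complex $s$, whenever the expectations exist, define
$$M(s)=\mathbb E[e^{sY}],\qquad D(s)=\mathbb E[Ze^{sY}],\qquad N(s)=\mathbb E[Ye^{sY}],$$
$$A(s)=\mathbb E[e^{sS}],\qquad B(s)=\mathbb E[Xe^{sS}],\qquad M_\epsilon(s)=\mathbb E[e^{s\epsilon}].$$
The functions in the first line are observable.

### 3.1 Assumptions

**Assumption 1 (Independent Outcome Shock).** *$\epsilon$ is independent of $X$.*

The distribution of the shock is otherwise unknown. It may be skewed, discrete or heavy-tailed.

**Assumption 2 (Mean-Independent Measurement Error).** *$\mathbb E[U\mid X,\epsilon]=0$.*

The variances, correlations and supports of the errors may depend on $(X,\epsilon)$ in any way.

This assumption covers mean reversion. Suppose that true productivity $X^*$ has slope $\beta^*$ and that $\mathbb E[Z\mid X^*,\epsilon]=a+\Lambda X^*$ for an unknown invertible matrix $\Lambda$. Then Assumption 2 holds with $X=a+\Lambda X^*$ and $\beta=(\Lambda^\top)^{-1}\beta^*$. If $\Lambda$ is diagonal with positive entries, $\beta$ and $\beta^*$ have the same signs. If $p=1$ and $\Lambda>0$, the standardized effect studied by Araujo and Possebom (2025) is
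$$\tau:=\beta^*\operatorname{sd}(X^*)=\operatorname{sign}(\beta)\sqrt{\beta\operatorname{Cov}(Z,Y)}.\tag{2}$$

Correctly measured controls are components of $X$ whose error is zero. For identification, bounded controls may instead be partialled out, since the residualized variables inherit Assumptions 1–3.

**Assumption 3 (Bounded Regressors).** *$|X|\le L$ almost surely for some finite $L$.*

The bound need not be known. Under this assumption, $A$ and $B$ are entire functions.

**Assumption 4 (Rank Condition).** *$\operatorname{Var}(\mathbb E[Z\mid Y])$ is nonsingular.*

This condition involves only observables. When $p=1$, it reduces to $\operatorname{Cov}(Z,Y)\ne0$. When $p>1$, it requires the curve $y\mapsto\mathbb E[Z\mid Y=y]$ to leave every hyperplane.

**Assumption 5 (Simple Zeros).** *Every zero of $A$ is simple.*

The next lemma shows that this assumption holds for all but countably many values of the share of unsuitable land.

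**Lemma 1.** *Let $X$ have distribution $(1-q)\nu+q\delta_{x_0}$, where $\nu$ has bounded support and is not concentrated on $\{x:\beta^\top x=\beta^\top x_0\}$. Then Assumption 5 holds for all but countably many $q\in(0,1)$. If $M_\epsilon$ is entire, then for all but countably many $q$ the functions $A$ and $M_\epsilon$ also have no common zero.*

**Proof.** Write $A(s)=e^{s\beta^\top x_0}\{(1-q)h(s)+q\}$, where $h$ is a nonconstant entire function that does not depend on $q$. Each point $s$ is a zero of $A$ for at most one $q$. Exclude the values of $q$ associated with the countably many zeros of $h'$ and, for the second claim, of $M_\epsilon$. ∎

### 3.2 Identification

A *structure* consists of a slope and a distribution of the latent variables in (1). It is *compatible* if it generates the observed distribution of $(Y,Z)$. The sharp identified set $\mathcal B$ collects the slopes of all compatible structures that satisfy Assumptions 1 and 2. We do not require competing structures to have bounded or noncollinear regressors.

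A *root* is a complex number $s$ such that $\mathbb E[e^{2\operatorname{Re}(s)Y}]<\infty$ and $M(s)=0$. A root is *relevant* if $D(s)\neq0$.

**Lemma 2 (Relevance Implies Validity).** *Under Assumptions 1 and 2, every relevant root $s$ satisfies*
$$\mathbb E\big[(Y-\beta^\top Z)\,e^{sY}\big]=0.$$

**Proof.** By independence, $e^{sS}$ and $e^{s\epsilon}$ are square integrable, so all the expectations below exist. Since $Y$ is a function of $(X,\epsilon)$, we have $\mathbb E[Ue^{sY}]=0$. Therefore,
$$M=A\,M_\epsilon,\qquad D=B\,M_\epsilon,\qquad N(s)-\beta^\top D(s)=A(s)\,\mathbb E[\epsilon e^{s\epsilon}].\tag{3}$$
Relevance gives $M_\epsilon(s)\ne0$. Then $M(s)=0$ forces $A(s)=0$, and the last expression vanishes. ∎

Our main result says when there are enough such equations. Its first two parts hold even if the outcome has no exponential moments.

**Proposition 1.** *Suppose that the true structure satisfies Assumptions 1–3.*

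*(a) If Assumption 4 holds, $\mathcal B$ is finite. If it fails, $\mathcal B$ contains a line.*

*(b) Under Assumptions 4 and 5, $\beta$ is the only slope of a compatible structure that satisfies Assumptions 1, 2 and 5.*

*(c) Under Assumptions 4 and 5, suppose that $M_\epsilon$ is entire and has no zero in common with $A$. Then $\mathcal B=\{\beta\}$, and $\beta$ is the only real solution of $N(s)=b^\top D(s)$ at all relevant roots $s$.*

**Proof.** See Appendix A.

Part (b) is meaningful because every competing signal turns out to be bounded (Lemma A.2). Part (c) has a version stated in terms of observables. Under Assumptions 1–3, if $M$ is entire with simple zeros, then $\beta$ is point identified if and only if Assumption 4 holds.

With one regressor, we can list the elements of $\mathcal B$ and replace boundedness by light tails. Let $K$ be the largest integer such that $\epsilon$ is distributed as
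$$S_2+\dots+S_K+\tilde\epsilon,$$
where the terms are independent and each $S_j$ is a copy of $S$. Comparing variances gives $1\le K\le\operatorname{Var}(Y)/\operatorname{Var}(S)$.

**Proposition 2.** *Let $p=1$ and $\operatorname{Cov}(Z,Y)\neq0$. Suppose that the true structure satisfies Assumptions 1 and 2 and that $A$ is entire.*

*(a) If $A$ has a zero of multiplicity $m$, then $\mathcal B$ is a finite subset of $\{k\beta/m:k=1,2,\dots\}$. A zero exists if $X$ is not normal and $\mathbb E[\exp(|X|^{1+\delta})]<\infty$ for some $\delta>0$, and in particular if $X$ is bounded.*

*(b) If $A$ has at least one simple zero, then*
$$\mathcal B=\{\beta,2\beta,\dots,K\beta\}.$$
*The sharp set for the standardized effect is $\{\tau,\sqrt2\,\tau,\dots,\sqrt K\,\tau\}$. These sets remain sharp if we observe further proxies whose conditional means given $(X,\epsilon)$ are affine in $X$.*

**Proof.** See Appendix A.

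In case (b), the only obstacle to point identification is that the shock may contain an exact copy of the signal. Even then, the true slope is the element of $\mathcal B$ closest to zero. We have $K=1$ in each of the following cases:

1. The signal explains more than half of the variance of $Y$.
2. The shock is normal, by Cramér's decomposition theorem.
3. The characteristic function of the signal has a real zero at which that of the shock does not vanish.

The following remarks describe the role of the two main assumptions.

**Remark 1.** Assumption 2 is what lowers the upper bound. If the error only had to be independent of the shock, then $X=Y$ and $\epsilon=0$ would reproduce any data. This structure attains the bound $\operatorname{sd}(Y)$.

**Remark 2.** Independence may be placed on either equation. Let $p=1$, let $U$ be independent of $X$, and let $\mathbb E[\epsilon\mid X,U]$ be constant. Then Proposition 2 applies with $Y$ and $Z$ exchanged. In case (b), the sharp set is $\{\beta,\beta/2,\dots,\beta/K\}$, where $K-1$ now counts the copies of $X$ contained in $U$. This covers binary outcomes and arbitrary heteroskedasticity in the outcome equation.

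**Remark 3.** Mean independence in both equations is not enough. Let $X=\frac12\pm a$ with equal probability. Given $X$, let $Z$ and $Y$ be independent Bernoulli variables with means $X$ and $\frac12+\beta(X-\frac12)$. The observed distribution depends only on $\beta a^2$, so a continuum of slopes fits the data.

**Remark 4.** The moment condition deteriorates continuously when Assumption 1 fails. Maintain Assumption 2, and suppose that $\epsilon\mid X\sim\mathcal N(\alpha,\sigma^2(X))$, where $\sigma^2(X)$ lies in an interval with midpoint $c$ and length $\Delta$. At any root, $N(s)-\beta^\top D(s)=s\,\mathbb E[(\sigma^2(X)-c)e^{sY}]$. Hence
$$|N(s)-\beta^\top D(s)|\le\tfrac12\,\Delta\,|s|\,M(\operatorname{Re}s).$$

### 3.3 Identification under Weaker Assumptions

We first allow both equations to be heteroskedastic.

**Assumption 6 (Affine Conditional Cumulants).** *We have $p=1$ and $\mathbb E[U\mid X,Y]=0$. For all real $t$ near zero,*
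$$\mathbb E[e^{itY}\mid X]=a(t)\exp\{\theta(it)X\},$$
*where $a$ is an unknown function and $\theta$ is an unknown nonconstant entire function with $\theta(0)=0$.*

The regression of $Y$ on $X$ is then linear with slope $\beta=\theta'(0)$. Assumption 1 corresponds to $\theta(s)=\beta s$. Adding to the shock a normal term whose variance is affine in $X$ gives a quadratic $\theta$. A Poisson outcome with affine mean gives $\theta(s)=\beta(e^s-1)$.

The assumption also allows heterogeneous effects. For $X\ge0$, it holds if $Y$ is an independent shock plus an independent Lévy process, with all exponential moments, evaluated at $X$.

**Proposition 3.** *Consider the structures that satisfy Assumption 6, in which $X$ is bounded and nondegenerate and $\mathbb E[e^{sX}]$ has only simple zeros. Within this class, the distribution of $(Y,Z)$ identifies $\theta$ and the distribution of $X$. In particular, it identifies $\beta$ and $\tau$.*

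**Proof.** See Appendix B.

We next allow the measurement errors to be correlated with the outcome shock. In this case, the lower bound of Araujo and Possebom (2025) falls to zero.

**Assumption 7 (Endogenous Measurement Error).** *$\mathbb E[U\mid X,\epsilon]=g(\epsilon)$ for an unknown function $g$.*

**Proposition 4.** *Consider the structures that satisfy Assumptions 1, 3 and 7 and in which $\operatorname{Var}(\mathbb E[X\mid S])$ is nonsingular. Suppose that the true structure belongs to this class and satisfies Assumption 5. Suppose also that its $M_\epsilon$ is entire and zero-free, as it is for a normal shock. Then every compatible structure in the class has slope $\beta$.*

**Proof.** See Appendix C.

When $p=1$, the rank condition says that the signal is not constant. Some such condition is needed, because a zero slope with $\epsilon=Y$ is always compatible with Assumption 7. Proposition 4 concerns $\beta$ only, since formula (2) no longer applies.

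## 4 Estimation and Inference

We observe an i.i.d. sample of size $n$ and write $\hat M,\hat D,\hat N$ for the sample analogs of $M,D,N$.

### 4.1 An Instrumental Variables Estimator

Choose a rectangle $\mathcal R=\{s:|\operatorname{Re}s|\le c_1,\ |\operatorname{Im}s|\le c_2\}$, and let $\hat s_j$ be the zeros of $\hat M$ in $\mathcal R$. Define
$$\hat\beta=\hat H^{-1}\sum_j\overline{\hat D(\hat s_j)}\,\hat N(\hat s_j),\qquad \hat H=\sum_j\overline{\hat D(\hat s_j)}\,\hat D(\hat s_j)^\top.\tag{4}$$
The estimator is real because the zeros come in conjugate pairs. No pretest of relevance is needed, since irrelevant roots receive vanishing weight.

Let $s_1,\dots,s_m$ be the roots of $M$ in $\mathcal R$, and let $H$ be the population version of $\hat H$. Put $V=Y-\beta^\top Z$. For $W\in\{V,Z\}$, define
$$F_W(s)=\mathbb E[We^{sY}],\qquad \xi_{W,j}=\Big(W-\frac{F_W'(s_j)}{N(s_j)}\Big)e^{s_jY}-F_W(s_j).$$

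**Proposition 5.** *Suppose that Assumptions 1 and 2 hold, or that the conditions of Proposition 4 hold. Suppose that $\mathbb E[(1+|Z|^2)e^{2c|Y|}]<\infty$ for some $c>c_1$, that the roots in $\mathcal R$ are simple and interior, and that $H$ is nonsingular. Then $\sqrt n(\hat\beta-\beta)\to_d\mathcal N(0,\mathbb E[\psi\psi^\top])$, where*
$$\psi=H^{-1}\sum_{j=1}^m\Big\{\overline{D(s_j)}\,\xi_{V,j}+F_V(s_j)\,\overline{\xi_{Z,j}}\Big\}.$$
*The plug-in variance estimator is consistent. Under the conditions of Proposition 1(c) or Proposition 4, $H$ is nonsingular for every sufficiently large rectangle.*

**Proof.** See Appendix D.1.

When $p=1$ and Assumption 2 holds, the delta method applied to (2) gives inference on $\tau$.

The variance can be large. In the example of Section 2.2 with a $\mathcal N(0,\sigma^2)$ shock, using the roots $\pm i\omega$, it contains the factor $\exp\{\pi^2\sigma^2/(4\beta^2)\}$. The asymptotics are pointwise, and we make no claim of efficiency or uniform coverage.

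### 4.2 Heavy-Tailed Outcomes

Without exponential moments, $M$ may have no roots. The slope can still be estimated at nearly the parametric rate.

Let $L$ be a known bound on both $|X|$ and $|\beta|$. Let $\Theta$ be the set of pairs $\vartheta=(b,\nu)$, where $|b|\le L$ and $\nu$ is a probability measure on $\{|x|\le L\}$. Define
$$A_\vartheta(s)=\int e^{sb^\top x}\,d\nu(x),\qquad B_\vartheta(s)=\int x\,e^{sb^\top x}\,d\nu(x),$$
$$Q_n(\vartheta)^2=\int_{-1}^1\big|\hat D(it)A_\vartheta(it)-\hat M(it)B_\vartheta(it)\big|^2dt.$$
Let $J(\vartheta)$ be the sum of $|s|^{-2}$ over the zeros of $A_\vartheta$, counted with multiplicity. Let $(\tilde\beta,\tilde\nu)$ minimize $J$ subject to $Q_n\le\delta_n:=n^{-1/2}\log n$, and choose it arbitrarily if no pair is feasible. Minimizing $J$ removes the competitors with repeated zeros.

**Proposition 6.** *Under Assumptions 1–5, with $|X|\le L$ and $|\beta|\le L$, we have $\tilde\beta-\beta=O_p(n^{-1/2+\gamma})$ for every $\gamma>0$.*

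**Proof.** See Appendix D.2.

## 5 Recommendations to the Practitioner

First, decide whether the conditional mean of at least one version of the proxy is plausibly affine in the true variable. If none is, use the bounds of Araujo and Possebom (2025).

Second, consider the outcome shock. If it is plausibly independent of the true variable, use the estimator in (4). If not, Remarks 2 and 4 and Proposition 3 describe what can still be learned.

Third, inspect the roots and their first stages before reporting an estimate. A first stage close to its sampling error makes the normal approximation unreliable. Additional roots and additional versions of the data provide further estimates, which can be compared as a check on the model.

## 6 Conclusion

Boundedness makes measurement error nonclassical, but it also creates the zeros that identify the effect. With an independent shock and an affine conditional mean for the proxies, an observable rank condition reduces the identified set to finitely many points. It leaves exactly one among signals with simple zeros. No restriction on the correlation between measurement errors is needed. Efficient estimation, uniformly valid inference, and a version of Proposition 3 with several regressors remain open.

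## References

Araujo, R. and V. Possebom (2025). Potato Potahto in the FAO-GAEZ Productivity Measures? Nonclassical Measurement Error with Multiple Proxies. arXiv:2502.12141.

Ben-Moshe, D. (2021). Identification of Linear Regressions with Errors in All Variables. *Econometric Theory* 37, 633–663.

Black, D., M. Berger and F. Scott (2000). Bounding Parameter Estimates with Nonclassical Measurement Error. *Journal of the American Statistical Association* 95, 739–748.

Ebbes, P., M. Wedel, U. Böckenholt and T. Steerneman (2005). Solving and Testing for Regressor-Error (in)Dependence When No Instrumental Variables Are Available. *Quantitative Marketing and Economics* 3, 365–392.

Erickson, T. and T. Whited (2002). Two-Step GMM Estimation of the Errors-in-Variables Model Using High-Order Moments. *Econometric Theory* 18, 776–799.

Gassiat, É., S. Le Corff and L. Lehéricy (2022). Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals. *Annals of Statistics* 50, 303–323.

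Hayman, W. K. (1964). *Meromorphic Functions*. Clarendon Press.

Hu, Y., S. Schennach and J.-L. Shiu (2022). Identification of Nonparametric Monotonic Regression Models with Continuous Nonclassical Measurement Errors. *Journal of Econometrics* 226, 269–294.

Jørgensen, B. (1987). Exponential Dispersion Models. *Journal of the Royal Statistical Society B* 49, 127–162.

Klepper, S. and E. Leamer (1984). Consistent Sets of Estimates for Regressions with Errors in All Variables. *Econometrica* 52, 163–183.

Lewbel, A. (1997). Constructing Instruments for Regressions with Measurement Error When No Additional Data Are Available. *Econometrica* 65, 1201–1213.

Lewbel, A., S. Schennach and L. Zhang (2024). Identification of a Triangular Two Equation System Without Instruments. *Journal of Business & Economic Statistics* 42, 14–25.

Lindley, D. V. (1947). Regression Lines and the Linear Functional Relationship. *Supplement to the Journal of the Royal Statistical Society* 9, 218–244.

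Lubotsky, D. and M. Wittenberg (2006). Interpretation of Regressions with Multiple Proxies. *Review of Economics and Statistics* 88, 549–562.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

Meister, A. (2007). Deconvolving Compactly Supported Densities. *Mathematical Methods of Statistics* 16, 63–76.

Nunn, N. and N. Qian (2011). The Potato's Contribution to Population and Urbanization. *Quarterly Journal of Economics* 126, 593–650.

Ogut, B. and M. Yin (2026). Partial Identification with Multiple Nonlinear Measurements of a Latent Regressor. arXiv:2607.12219.

Reiersøl, O. (1950). Identifiability of a Linear Relation between Variables Which Are Subject to Error. *Econometrica* 18, 375–389.

Rosenblum, M. and J. Rovnyak (1994). *Topics in Hardy Classes and Univalent Functions*. Birkhäuser.

Schennach, S. (2004). Estimation of Nonlinear Models with Measurement Error. *Econometrica* 72, 33–75.

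Schennach, S. and Y. Hu (2013). Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information. *Journal of the American Statistical Association* 108, 177–186.

---

# Appendix

## A Proofs of Propositions 1 and 2

We use three classical results.

**Fact 1** (Krein; Rosenblum and Rovnyak, 1994, Chapter 6). Let $G\not\equiv0$ be entire. Suppose that $G$ is a quotient of bounded holomorphic functions in each of the half-planes $\operatorname{Re}s>0$ and $\operatorname{Re}s<0$. Then $G$ has exponential type, and its type is the larger of the two numbers $\limsup_{x\to\infty}x^{-1}\log|G(\pm x)|$.

**Fact 2** (Lévy and Raikov; Lukacs, 1970, Theorem 7.1.1). Suppose that the characteristic function of $W$ agrees near zero with a holomorphic function. Then $\mathbb E[e^{sW}]$ is finite and holomorphic in a maximal strip $-a_-<\operatorname{Re}s<a_+$, with $0<a_\pm\le\infty$. Each of the points $-a_-$ and $a_+$, if finite, is a singular point.

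**Fact 3** (Hadamard and Marcinkiewicz; Lukacs, 1970, Chapter 7). An entire moment generating function of finite order without zeros belongs to a normal or degenerate distribution.

### A.1 Data Restrictions

When $A$ is entire, define the meromorphic vector function $r=B/A$. It has no real poles, and $\beta^\top r=A'/A$. Under Assumptions 1 and 2, the identities in (3) hold on the imaginary axis, so
$$r(it)=D(it)/M(it)\quad\text{for real }t\text{ near }0.\tag{A.1}$$
The data therefore determine $r$ on all of $\mathbb C$.

**Lemma A.1.** *Let $X$ be bounded and $v\in\mathbb R^p$. The following are equivalent: (i) $v^\top r$ is entire; (ii) $v^\top r$ is constant; (iii) $\mathbb E[v^\top X\mid S]$ is constant. Under Assumptions 1 and 2, they are also equivalent to (iv) $\mathbb E[v^\top Z\mid Y]$ is constant.*

**Proof.** Suppose (i), and let $G=v^\top r$, which we may assume is not identically zero. Choose $\ell$ with $|S|\le\ell$. The functions $e^{-\ell s}v^\top B(s)$ and $e^{-\ell s}A(s)$ are bounded on $\operatorname{Re}s>0$. The same is true on $\operatorname{Re}s<0$ with $e^{\ell s}$ in place of $e^{-\ell s}$.

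For real $x$, $G(x)$ is a weighted mean of $v^\top X$, so $|G(x)|\le|v|L$. By Fact 1, $G$ has exponential type zero. Such a function is constant if it is bounded on a line, by the Phragmén–Lindelöf principle. Thus (i) implies (ii), and the converse is immediate.

Next, $v^\top r\equiv c$ if and only if $\mathbb E[(v^\top X-c)e^{itS}]=0$ for all real $t$. By uniqueness of Fourier transforms, this is equivalent to $\mathbb E[v^\top X\mid S]=c$.

Finally, (3) gives
$$\mathbb E[(v^\top Z-c)e^{itY}]=\{v^\top B(it)-cA(it)\}M_\epsilon(it).$$
Hence (ii) implies (iv). The converse follows from the same identity near $t=0$ and the identity theorem. ∎

One consequence is used repeatedly. Suppose that $X$ is bounded, Assumption 5 holds, and $\operatorname{Var}(\mathbb E[X\mid S])$ is nonsingular. Under Assumptions 1 and 2, the last condition is equivalent to Assumption 4. If $v^\top B$ vanishes at every zero of $A$, then $v^\top r$ is entire, so $v=0$. Since $\mathbb R^p$ has finite dimension, there are finitely many zeros $s_1,\dots,s_\kappa$ of $A$ such that
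$$v\mapsto\max_{j\le\kappa}|v^\top B(s_j)|\quad\text{is a norm on }\mathbb R^p.\tag{A.2}$$

### A.2 Competing Structures

We mark the objects of a competing structure with a tilde and call its slope $b$.

**Lemma A.2.** *Suppose that the true structure satisfies Assumptions 1 and 2 and that $A$ is entire. For every compatible structure satisfying Assumptions 1 and 2, the functions $\tilde A$ and $\tilde B$ are entire, and*
$$\tilde B=r\tilde A,\qquad b^\top r=\tilde A'/\tilde A.$$
*The zeros of $\tilde A$ are exactly the poles of $r$, and hence exactly the zeros of $A$. At each of them, $b^\top r$ has a simple pole whose residue is the multiplicity of the zero of $\tilde A$. If $|X|\le L$, then $|\tilde S|\le|b|L$.*

**Proof.** Applying (3) to the competitor and using (A.1) gives $\tilde B(it)=r(it)\tilde A(it)$ for small real $t$. Since $\frac{d}{dt}\tilde A(it)=i\,b^\top\tilde B(it)$, it follows that $\tilde A(it)=F(it)$ for small $t$, where
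$$F(s)=\exp\int_0^s b^\top r(z)\,dz.$$
Because $A>0$ on $\mathbb R$, the function $F$ is holomorphic on a simply connected neighborhood of the whole real axis.

By Fact 2, $\tilde A$ is holomorphic on a maximal strip. It equals $F$ on the real segment of that strip. The function $F$ continues it across any finite endpoint, so both endpoints are infinite. Thus $\tilde A$ is entire, and so is $\tilde B$ by the Cauchy–Schwarz inequality. The two identities extend to $\mathbb C$.

A pole of $r$ must be a zero of $\tilde A$, because $\tilde B$ is entire. Conversely, a zero of $\tilde A$ is a simple pole of $b^\top r=\tilde A'/\tilde A$, with residue equal to its multiplicity. The same statements apply to the true structure.

If $|X|\le L$, then $|r|\le L$ on $\mathbb R$. Hence $\tilde A(x)\le e^{|b|L|x|}$ for real $x$, and Markov's inequality gives $|\tilde S|\le|b|L$. ∎

### A.3 Proof of Proposition 1

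**Part (a).** Subtracting constants does not change $\mathcal B$, so assume that $\mathbb E[Y]=0$ and $\mathbb E[Z]=0$. Every compatible structure then has centered regressors and a centered shock.

*Case 1: Assumption 4 fails.* By Lemma A.1, $\mathbb E[v^\top X\mid S]=0$ for some $v\neq0$. Set
$$\tilde X=\mathbb E[X\mid S],\qquad\tilde\epsilon=\epsilon,\qquad\tilde U=Z-\tilde X.$$
Then $(\beta+tv)^\top\tilde X=S$ for every real $t$, and $\tilde X$ is independent of $\epsilon$. Moreover,
$$\mathbb E[Z\mid S,\epsilon]=\mathbb E[X\mid S,\epsilon]=\tilde X,$$
so Assumption 2 holds. Hence $\beta+tv\in\mathcal B$ for all $t$.

*Case 2: Assumption 4 holds.* We first show that $\mathcal B$ is bounded. Let $\sigma^2=\operatorname{Var}(Y)>0$. Every competitor has $\mathbb E[\tilde S^2]\le\sigma^2$. For $|t|\le1/\sigma$, we therefore have
$$|\tilde A(it)|\ge1-t^2\sigma^2/2\ge1/2,\qquad|\tilde A'(it)|\le\sigma.$$
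By Lemma A.2, $r$ has no pole on this segment, and $|b^\top r(it)|\le2\sigma$ there for every $b\in\mathcal B$. By Lemma A.1 and Assumption 4, the map $v\mapsto\sup_{|t|\le1/\sigma}|v^\top r(it)|$ is a norm on $\mathbb R^p$. So $\mathcal B$ is bounded.

Now let $r_j\in\mathbb C^p$ be the residue of $r$ at the $j$-th zero of $A$, and let $\mathcal V$ be the real linear span of $\mathcal B$. By Lemma A.2, $v^\top r$ has at most simple poles for every $v\in\mathcal V$. If also $v^\top r_j=0$ for all $j$, then $v^\top r$ is entire, so $v=0$.

Hence there is a finite $\kappa$ such that the linear map $v\mapsto(v^\top r_1,\dots,v^\top r_\kappa)$ is injective on $\mathcal V$. By Lemma A.2, it sends the bounded set $\mathcal B$ to vectors of positive integers. Therefore $\mathcal B$ is finite.

**Part (b).** If $A$ and $\tilde A$ both have only simple zeros, then $\beta^\top r$ and $b^\top r$ have the same poles, all simple with residue one. So $(b-\beta)^\top r$ is entire, and Lemma A.1 gives $b=\beta$.

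**Part (c).** Each zero $s_j$ of $A$ is a root of $M$. It is relevant, because
$$\beta^\top D(s_j)=A'(s_j)M_\epsilon(s_j)\ne0.$$
By Lemma 2, every element of $\mathcal B$ solves $N(s)=b^\top D(s)$ at all relevant roots. Any real solution $b$ satisfies $(b-\beta)^\top B(s_j)M_\epsilon(s_j)=0$ for all $j$. By (A.2), $b=\beta$. ∎

### A.4 Proof of Proposition 2

Since $\operatorname{Cov}(Z,Y)=\beta\operatorname{Var}(X)$, the slope is nonzero and $X$ is nondegenerate.

**Part (a).** Here $br=(b/\beta)A'/A$. By Lemma A.2, its residue $mb/\beta$ at a zero of multiplicity $m$ is a positive integer $k$. Also,
$$\operatorname{Var}(Y)\ge\operatorname{Var}(\tilde S)=b\operatorname{Cov}(Z,Y)=(k/m)\operatorname{Var}(S),$$
so $k$ is bounded.

If $\mathbb E[\exp(|X|^{1+\delta})]<\infty$, then $A$ has finite order, by the inequality $|sx|\le|x|^{1+\delta}+|s|^{1+1/\delta}$. Fact 3 then gives a zero unless $X$ is normal.

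**Part (b), necessity.** With $m=1$, every $b\in\mathcal B$ equals $k\beta$ for a positive integer $k$. Lemma A.2 gives $\tilde A=A^k$. On the imaginary axis, we therefore have $AM_\epsilon=A^kM_{\tilde\epsilon}$. The zeros of $A$ are isolated, so continuity gives $M_\epsilon=A^{k-1}M_{\tilde\epsilon}$ there. Hence $k\le K$.

**Part (b), sufficiency.** Fix $k\le K$. Take independent variables $X_1,\dots,X_k,\tilde\epsilon$ such that each $X_j$ is a copy of $X$ and
$$\epsilon^\circ:=\beta(X_2+\dots+X_k)+\tilde\epsilon$$
is distributed as $\epsilon$. Given these variables, draw $Z^\circ$ from the true conditional distribution of $Z$ given $(X,\epsilon)=(X_1,\epsilon^\circ)$. Put $Y^\circ=\beta X_1+\epsilon^\circ$. Then $(Y^\circ,Z^\circ)$ has the distribution of $(Y,Z)$.

Let $\tilde X=(X_1+\dots+X_k)/k$. Then $Y^\circ=k\beta\tilde X+\tilde\epsilon$, and $\tilde\epsilon$ is independent of $\tilde X$. By exchangeability,
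$$\mathbb E[Z^\circ\mid\tilde X,\tilde\epsilon]=\mathbb E[X_1\mid\tilde X,\tilde\epsilon]=\tilde X.$$
Thus $k\beta\in\mathcal B$, and (2) gives the standardized effect $\sqrt k\,\tau$.

If further proxies are observed, draw them jointly with $Z^\circ$. The same calculation shows that their conditional means are the same affine functions, now of $\tilde X$. ∎

## B Heteroskedastic Outcomes: Proof of Proposition 3

Let $T(R,f)$ be the Nevanlinna characteristic of a nonconstant entire function $f$. Let $\mathcal N_P(R)$ be the integrated counting function of a discrete set $P$, with each point counted once. We use the following results from Hayman (1964, Chapters 1–3). They hold as $R\to\infty$ outside a set of finite measure.

1. *First main theorem.* If $f$ vanishes on $P$, then $\mathcal N_P(R)\le T(R,f)+O(1)$.
2. *Second main theorem.* If $P$ contains the preimages under $f$ of $q$ distinct complex numbers, then $(q-1-o(1))\,T(R,f)\le\mathcal N_P(R)$.
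3. *Derivatives.* $T(R,f')\le(1+o(1))\,T(R,f)$.

Write $M_X(s)=\mathbb E[e^{sX}]$ and $\rho=M_X'/M_X$. The function $M_X$ has infinitely many zeros. Otherwise, Hadamard's theorem would give $M_X(s)=\Pi(s)e^{\mu s}$ for a polynomial $\Pi$ and a real $\mu$. Boundedness on the imaginary axis would force $\Pi$ to be constant, and $X$ would be degenerate.

Assumption 6 gives, for small real $t$,
$$M(it)=a(t)M_X(\theta(it)),\qquad D(it)=a(t)M_X'(\theta(it)).$$
Thus $D/M=\rho\circ\theta$ near zero on the imaginary axis. Two compatible structures in the class therefore satisfy
$$r:=\rho\circ\theta=\tilde\rho\circ\tilde\theta\quad\text{on }\mathbb C.$$

Let $P$ be the set of poles of $r$. It is the preimage under $\theta$ of the zeros of $M_X$, and also the preimage under $\tilde\theta$ of the zeros of $M_{\tilde X}$. At a simple zero of $M_X$, the function $1/\rho=M_X/M_X'$ has derivative one. By the chain rule,
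$$\theta'(s)=(1/r)'(s)=\tilde\theta'(s)\quad\text{for every }s\in P.$$

Put $T(R)=T(R,\theta)+T(R,\tilde\theta)$, which tends to infinity. Apply the second main theorem to $\theta$ and to $\tilde\theta$, using four zeros of each moment generating function. Adding the two inequalities gives
$$(3-o(1))\,T(R)\le2\,\mathcal N_P(R).$$
In particular, $P$ is nonempty. If $\theta'-\tilde\theta'\not\equiv0$, this difference is therefore nonconstant, and results 1 and 3 give
$$\mathcal N_P(R)\le T(R,\theta'-\tilde\theta')+O(1)\le(1+o(1))\,T(R).$$
The two inequalities contradict each other.

Hence $\theta'=\tilde\theta'$, and $\theta=\tilde\theta$ because both vanish at zero. It follows that $\rho=\tilde\rho$ on the open set $\theta(\mathbb C)$, and so everywhere. Therefore $M_X=M_{\tilde X}$. ∎

## C Endogenous Measurement Errors: Proof of Proposition 4

The function $M=AM_\epsilon$ is entire. Its zeros are those of $A$, and they are simple.

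Take any compatible structure in the class. Its shock has all exponential moments, because $Y$ does. Since $M=\tilde AM_{\tilde\epsilon}$, every zero $s$ of $\tilde A$ is simple, is a zero of $A$, and satisfies $M_{\tilde\epsilon}(s)\ne0$. At such a point,
$$\mathbb E[\tilde Ue^{sY}]=\tilde A(s)\,\mathbb E[\tilde g(\tilde\epsilon)e^{s\tilde\epsilon}]=0,\qquad \mathbb E[\tilde\epsilon e^{sY}]=\tilde A(s)\,\mathbb E[\tilde\epsilon e^{s\tilde\epsilon}]=0.$$
Consequently,
$$D(s)=\tilde B(s)M_{\tilde\epsilon}(s),\qquad N(s)=b^\top D(s).\tag{C.1}$$

The same calculation for the true structure gives $N(s)=\beta^\top D(s)$ at every zero of $A$. Hence $(b-\beta)^\top\tilde B$ vanishes at every zero of $\tilde A$. Applying (A.2) to the competitor gives $b=\beta$. ∎

## D Estimation and Inference: Proofs

### D.1 Proof of Proposition 5

The moment condition provides integrable envelopes on a neighborhood of $\mathcal R$. Thus $\hat M$, $\hat F_V$, $\hat F_Z$ and their derivatives converge uniformly there, almost surely. By Hurwitz's theorem, $\hat M$ eventually has exactly $m$ zeros in $\mathcal R$, and we can label them so that $\hat s_j\to s_j$.

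Since $M'(s_j)=N(s_j)\neq0$ and $\hat M(s_j)=O_p(n^{-1/2})$, a Taylor expansion gives
$$\hat s_j-s_j=-\hat M(s_j)/N(s_j)+o_p(n^{-1/2}).$$
A second expansion gives, for $W\in\{V,Z\}$,
$$\hat F_W(\hat s_j)=F_W(s_j)+\frac1n\sum_{i=1}^n\xi_{W,j,i}+o_p(n^{-1/2}),\tag{D.1}$$
where the $\xi_{W,j,i}$ are i.i.d., centered and square integrable.

By (4),
$$\hat\beta-\beta=\hat H^{-1}\sum_j\overline{\hat F_Z(\hat s_j)}\,\hat F_V(\hat s_j).$$
For every $j$, we have $\overline{F_Z(s_j)}\,F_V(s_j)=0$. This follows from Lemma 2 under Assumption 2, and from (C.1) under the conditions of Proposition 4. Substituting (D.1) and using $\hat H\to_pH$ yields
$$\hat\beta-\beta=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}).$$
The central limit theorem gives the limit distribution.

The function $\psi$ is continuous in its estimated parameters. Near their true values, it is bounded by a multiple of $(1+|Y|+|Z|)e^{c'|Y|}$ with $c_1<c'<c$, which is square integrable. The uniform law of large numbers gives consistency of the plug-in variance.

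For the last claim, note that $v^\top Hv=\sum_j|v^\top D(s_j)|^2$ for real $v$. At the zeros of $A$, we have $D=BM_\epsilon$ with $M_\epsilon\neq0$. So $H$ is nonsingular once $\mathcal R$ contains the zeros in (A.2). ∎

### D.2 Proof of Proposition 6

The set $\Theta$ is compact when measures carry the weak topology. The functions $A_\vartheta$ and $B_\vartheta$ depend continuously on $\vartheta$, uniformly on compact subsets of $\mathbb C$. The value $J(\vartheta)$ is finite because $A_\vartheta$ has exponential type and $A_\vartheta(0)=1$. By Hurwitz's theorem, $J$ is lower semicontinuous. The minimizer therefore exists whenever the feasible set is nonempty.

Let $\vartheta_0$ be the true pair, and put $G_\vartheta=BA_\vartheta-AB_\vartheta$.

**Step 1: Reduction to a deterministic claim.** By (3), the population criterion is
$$Q(\vartheta)^2=\int_{-1}^1|M_\epsilon(it)G_\vartheta(it)|^2dt,$$
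and $Q(\vartheta_0)=0$. Finite second moments imply that $\hat M-M$ and $\hat D-D$ are $O_p(n^{-1/2})$ in the $L^2$ norm on this segment. On the imaginary axis, $|A_\vartheta|\le1$ and $|B_\vartheta|\le L$. Hence $\sup_\Theta|Q_n-Q|=O_p(n^{-1/2})$.

With probability tending to one, $\vartheta_0$ is feasible, and the estimator therefore satisfies
$$Q(\vartheta)\le2\delta_n,\qquad J(\vartheta)\le J(\vartheta_0).\tag{D.2}$$
It suffices to show that every deterministic sequence $\vartheta_n=(b_n,\nu_n)$ satisfying (D.2) has $|b_n-\beta|=O(\eta_n)$, where $\eta_n=n^{-1/2+\gamma}$. Write $A_n$ and $G_n$ for the corresponding functions.

**Step 2: Extrapolation.** Choose $t_0\in(0,1]$ such that $|M_\epsilon(it)|\ge1/2$ for $|t|\le t_0$. The $L^2$ norm of $G_n$ on this segment is at most $4\delta_n$.

Fix $R>1$, and let $C$ denote constants that depend only on $R$, $L$ and $t_0$. We have $|G_n(s)|\le2Le^{2L^2|s|}$. By Cauchy's estimates, for all large $k$, the Taylor polynomial of $G_n$ of degree $k-1$ approximates it within $(C/k)^k$ on $|s|\le R$.

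A polynomial of degree less than $k$ is bounded on this disc by $C^k$ times its $L^2$ norm on the segment. This follows by expanding it in Legendre polynomials. Hence
$$\sup_{|s|\le R}|G_n(s)|\le C^k(\delta_n+k^{-k}).$$
Take the smallest $k$ with $k^{-k}\le\delta_n$. Then $k=o(\log n)$, so the right side is $O(\eta_n)$. Since $R$ is arbitrary, Cauchy's formula shows that $G_n'$ is also $O(\eta_n)$ on compact sets.

**Step 3: Limit points have simple zeros.** Let $\vartheta$ be a limit point of $(\vartheta_n)$. Step 2 gives $G_\vartheta\equiv0$, so $B_\vartheta=rA_\vartheta$. Every zero $s_j$ of $A$ is a pole of $r$, and hence a zero of $A_\vartheta$.

Lower semicontinuity gives $J(\vartheta)\le J(\vartheta_0)$. Since the zeros of $A$ are simple, none of them can be a multiple zero of $A_\vartheta$. By compactness,
$$\liminf_n|A_n'(s_j)|>0\quad\text{for each }j.$$

**Step 4: The rate.** At a zero $s_j$ of $A$, we have $G_n(s_j)=B(s_j)A_n(s_j)$. Also $B(s_j)\neq0$, because $\beta^\top B(s_j)=A'(s_j)\ne0$. Thus $A_n(s_j)=O(\eta_n)$.

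Differentiating $b_n^\top G_n=(b_n^\top B)A_n-AA_n'$ at $s_j$ gives
$$b_n^\top G_n'(s_j)=b_n^\top B'(s_j)A_n(s_j)+(b_n-\beta)^\top B(s_j)\,A_n'(s_j).$$
The left side and the first term on the right are $O(\eta_n)$. By Step 3, $(b_n-\beta)^\top B(s_j)=O(\eta_n)$ for each $j$. Finally, (A.2) gives $|b_n-\beta|=O(\eta_n)$. ∎
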